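\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\op}{\mathrm{op}}
\newcommand{\nn}{\mathsf n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharpness-Aware Muon without Gradient Tracking:\\
A Short Convergence Proof by Time-Reversed Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textsc{MuSAM} and \textsc{MoMuSAM} are versions of Muon that evaluate their gradients at perturbed points. Zhai, Yan and Zhang proved that both reach stationarity at the rate $\mathcal O(T^{-1/4})$. Their proofs, like the standard analysis of Muon, show that the momentum tracks the current gradient. We give a shorter proof that omits this step. We run the momentum recursion backward in time on the update directions, and use the result to shift the iterates. The mean value theorem along the shifted path, one exchange of sums and one variance computation then prove both convergence theorems together. No error recursion, drift estimate or initialization estimate is needed. The resulting four-term bound implies both original bounds for all hyperparameters and all horizons. For completeness, we also prove the accompanying stability theorem.
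\end{abstract}

\section{Introduction}

Muon \cite{muon} averages stochastic gradients and moves along the polar factor of the average. Sharpness-aware minimization (SAM) \cite{sam} evaluates each gradient at a nearby point chosen to increase the loss. Zhai, Yan and Zhang \cite{zyz} combine the two in \textsc{MuSAM}, which perturbs along the current minibatch gradient, and in \textsc{MoMuSAM}, which perturbs along the momentum. Their main result, Theorems~4.1 and~4.2 of \cite{zyz}, bounds the average gradient norm of each method and gives the rate $\mathcal O(T^{-1/4})$.

The shortest earlier route we know to bounds of this kind is the argument of Cutkosky and Mehta \cite{cm}, which is now standard for Muon \cite{kovalev,shen,peng}. It shows that each step decreases the objective up to the \emph{tracking error}, the difference between the momentum and the current gradient. It then derives a recursion for this error, unrolls it, and estimates three contributions: initialization, gradient drift and noise. The proofs in \cite{zyz} also control the tracking error, through a separate second-moment recursion for each method. Tracking gives information about every iteration, whereas the theorem concerns only a sum over iterations. This suggests a question.

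\begin{center}
\fbox{\parbox{0.9\linewidth}{\textbf{Can convergence be proved without showing that the momentum is close to the current gradient?}}}
\end{center}

It can. Momentum is a linear filter, so inside a sum of inner products it may be moved from the gradients to the directions, where it runs backward in time. The directions have operator norm one, so their filtered version is automatically bounded. It can therefore be absorbed into a small shift of the iterates. What remains is to compare the momentum with the \emph{same filter applied to exact gradients}. That difference is just a weighted sum of sampling and perturbation errors.

This paper makes the following contributions.
\begin{itemize}
\item We prove the convergence theorems for \textsc{MuSAM} and \textsc{MoMuSAM} by one argument, under the original assumptions. The whole proof is in Appendices~\ref{app:lemma} and~\ref{app:main}.
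\item The bound has explicit constants and no initialization term, and the dimension appears only in its noise term.
\item We recover the stability result \cite[Theorem~4.6]{zyz}, with the same constants, from the same variance computation. This part condenses the original argument and involves no new idea.
\end{itemize}
Auxiliary iterates are a classical tool for momentum methods \cite{gfj,yll}, and a guarantee for Muon with arbitrary perturbation directions appears in \cite{soma}. Our contribution is the time-reversed construction that replaces the tracking estimate. Appendix~\ref{app:related} discusses these connections.

\section{Preliminaries}

\subsection{Problem Formulation}

The goal is to minimize $f(W)=\E_\xi[\ell(W;\xi)]$ over $W\in\mathbb R^{m\times n}$. Iteration $t$ draws a minibatch $\mathcal B_t$ of size $B$, whose average gradient is $\nabla\ell(\cdot\,;\mathcal B_t)$. The $\sigma$-field $\mathcal F_{t-1}$ records everything before this draw.

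\paragraph{Notation.}
After transposing if necessary, $m\ge n$, and we put $r=\min\{m,n\}$. The operator, Frobenius and nuclear norms and the trace inner product satisfy
\[
|\ip{X}{Y}|\le\|X\|_*\|Y\|_\op,\qquad
\|X\|_\op\le\|X\|_F\le\|X\|_*\le\sqrt r\,\|X\|_F .
\]
We write $\nn(X)=X/\|X\|_F$, with $\nn(0)=0$, and $\sigma_B=\sigma/\sqrt B$. The assumptions are those of \cite{zyz}.

\begin{assumption}[Lower bound]\label{a:lower}
There is a real number $f_\star$ with $f\ge f_\star$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
There is $L>0$ such that almost every $\ell(\cdot\,;\xi)$ is continuously differentiable with
$\|\nabla\ell(X;\xi)-\nabla\ell(Y;\xi)\|_*\le L\|X-Y\|_\op$ for all $X,Y$.
\end{assumption}

\begin{assumption}[Noise]\label{a:noise}
If $X$ is $\mathcal F_{t-1}$-measurable, then $Z=\nabla\ell(X;\mathcal B_t)-\nabla f(X)$ satisfies
$\E[Z\mid\mathcal F_{t-1}]=0$ and $\E[\|Z\|_F^2\mid\mathcal F_{t-1}]\le\sigma_B^2$.
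\end{assumption}

Averaging extends the inequality in Assumption~\ref{a:smooth} to $\nabla\ell(\cdot\,;\mathcal B_t)$ and to $\nabla f$.

\subsection{Momentum Orthogonalization}

Let $\mathrm{Polar}(X)$ be a minimizer of $\|O-X\|_F$ subject to $O^\top O=I_n$, with ties broken by any measurable rule. All feasible $O$ have the same Frobenius norm, so a minimizer maximizes $\ip{X}{O}$. If $X=U\Sigma V^\top$ is a thin SVD, then $UV^\top$ is feasible and attains the upper bound $\|X\|_*$. Hence
\begin{equation}\label{eq:polar}
\|\mathrm{Polar}(X)\|_\op=1,\qquad \ip{X}{\mathrm{Polar}(X)}=\|X\|_* .
\end{equation}
We use nothing else about orthogonalization.

\section{The Algorithms}

Fix a learning rate $\eta>0$, a momentum coefficient $\mu\in[0,1)$ and a radius $\rho\ge0$. Starting from a fixed $W_0$ and from $M_0=0$, iterate
\begin{equation}\label{eq:alg}
\begin{aligned}
M_t&=\mu M_{t-1}+(1-\mu)\nabla\ell(W_{t-1}+\delta_t;\mathcal B_t),\\
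O_t&=\mathrm{Polar}(M_t),\qquad W_t=W_{t-1}-\eta O_t .
\end{aligned}
\end{equation}
Here $\delta_t$ is any $\mathcal F_t$-measurable matrix with $\|\delta_t\|_\op\le\rho$. In particular, it may depend on the current minibatch. The methods of \cite{zyz} are the two cases
\[
\textsc{MuSAM}:\ \ \delta_t=\rho\,\nn\bigl(\nabla\ell(W_{t-1};\mathcal B_t)\bigr),
\qquad
\textsc{MoMuSAM}:\ \ \delta_t=\rho\,\nn(M_{t-1}).
\]
From now on, $g_t=\nabla f(W_{t-1})$ and $\Delta=f(W_0)-f_\star$.

\section{Theoretical Analysis}

We state the convergence theorem, check that it contains the two original theorems, and then turn to stability. The proofs are in Appendix~\ref{app:proof}.

\begin{theorem}[Convergence of \textsc{MuSAM} and \textsc{MoMuSAM}]\label{thm:main}
Under Assumptions~\ref{a:lower}--\ref{a:noise}, the iteration \eqref{eq:alg} satisfies, for every $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(W_t)\|_*
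\le\frac{\Delta}{\eta T}+\frac{12L\eta}{1-\mu}+2L\rho
+2\sqrt{\frac{r(1-\mu)}{1+\mu}}\,\sigma_B .
\end{equation}
The same bound, with $3L\rho$ in place of $2L\rho$, holds for
$\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(W_t+\delta_{t+1})\|_*$.
In particular, if $\eta=T^{-3/4}$, $1-\mu=T^{-1/2}$ and $\rho\le T^{-1/4}$, then both averages are at most
$(\Delta+15L+2\sqrt r\,\sigma_B)\,T^{-1/4}$.
\end{theorem}

\begin{remark}[The original bounds follow]
Put $\kappa=\sqrt{r(1+\mu^2)}/(1-\mu^2)$ and $\nu=\sqrt{r(1-\mu)/(1+\mu)}$. Up to an absolute constant, Theorems~4.1 and~4.2 of \cite{zyz} bound the left side of \eqref{eq:main} by
\begin{multline*}
\frac{\Delta}{\eta T}+L\eta+\kappa L\bigl(\mu\eta+(1-\mu)\rho\bigr)+(1+\sqrt r)L\rho+\nu(\sigma_B+L\rho)\\
+\frac{\sqrt r}{(1-\mu^2)T}\sqrt{\mu^2L\Delta+(1-\mu)^2(L^2\rho^2+\sigma_B^2)}
\end{multline*}
for \textsc{MuSAM}, and by
\[
\frac{\Delta}{\eta T}+L\eta+\kappa L(\eta+\rho)+L\rho+\nu\sigma_B
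+\frac{\sqrt r}{(1-\mu^2)T}\sqrt{\mu^2L\Delta+(1-\mu)^2\sigma_B^2}
\]
for \textsc{MoMuSAM}. Since $\frac1{1-\mu}=1+\frac{\mu}{1-\mu}\le1+2\kappa\mu$, the right side of \eqref{eq:main} is at most $24$ times either expression, for all $\eta,\mu,\rho,T$. The rates in \cite{zyz} at the clean and perturbed points are the case $\rho=T^{-3/4}$ of the last assertion.
\end{remark}

\begin{remark}[What the proof removes]
Table~\ref{tab:compare} compares our proof with the original proofs and with the argument of \cite{cm} adapted to \eqref{eq:alg}. In a tracking argument, the choice $M_0=0$ creates an initial error of size $\|\nabla f(W_0)\|_*$. This error must be summed over time and then bounded in terms of $\Delta$ by a further inequality. Here the shifted path starts exactly at $W_0$, and a single use of smoothness along it replaces the descent, drift and initialization estimates. The price is a larger numerical constant on the term $L\eta/(1-\mu)$.
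\end{remark}

\begin{table}[ht]
\centering
\caption{Ingredients of the convergence proofs.}
\label{tab:compare}
\vspace{2mm}
\begin{tabular}{lccc}
\toprule
Ingredient & \cite{zyz} & \cite{cm}, adapted & This paper\\
\midrule
Separate analysis of each method & yes & no & no\\
Contraction by Young's inequality & yes & no & no\\
Recursion for the tracking error & yes & yes & no\\
Estimate of accumulated gradient drift & yes & yes & no\\
Summation of the initial error & yes & yes & no\\
Bound on $\nabla f(W_0)$ in terms of $\Delta$ & yes & yes & no\\
Orthogonality of the noise terms & yes & yes & yes\\
Points at which $f$ is telescoped & $W_t$ & $W_t$ & shifted $W_t$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Stability of the perturbation.}
The remaining theorem of \cite{zyz} measures how much first-order ascent is lost by perturbing along a proxy $V$ for the gradient.

\begin{definition}[Linearization gap \cite{zyz}]
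For a matrix $V$, let $\mathcal E_t(V)=\rho\,\ip{g_t}{\nn(g_t)-\nn(V)}$.
\end{definition}

\begin{theorem}[{Stability \cite[Theorem~4.6]{zyz}}]\label{thm:stab}
Let Assumptions~\ref{a:lower}--\ref{a:noise} hold.
\begin{enumerate}
\item[(i)] For \textsc{MuSAM} and $t\ge1$, we have $\E\,\mathcal E_t(\nabla\ell(W_{t-1};\mathcal B_t))\le2\rho\sigma_B$.
\item[(ii)] For \textsc{MoMuSAM} and $t\ge2$, we have
\[
\E\,\mathcal E_t(M_{t-1})\le2\rho\left[L\Bigl(\rho+\frac{\eta}{1-\mu}\Bigr)
+\sqrt{\frac{1-\mu}{1+\mu}\,\frac{1+\mu^{t-1}}{1-\mu^{t-1}}}\;\sigma_B\right].
\]
\end{enumerate}
If $\eta=\rho=T^{-3/4}$ and $1-\mu=T^{-1/2}$, the averages of these expected gaps over $1\le t\le T$ are $\mathcal O(\sigma_BT^{-3/4})$ and $\mathcal O((L+\sigma_B)/T)$, respectively, as $T\to\infty$.
\end{theorem}

\section{Conclusion}

The convergence of \textsc{MuSAM} and \textsc{MoMuSAM} can be proved without tracking the gradient. Moving the momentum filter onto the update directions turns its effect into a shift of the iterates of size $\mathcal O(\eta/(1-\mu))$. The perturbation enters only through its radius, and the only probabilistic step is the variance of a weighted sum. As in \cite{zyz}, the analysis concerns exact polar factors.

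\begin{thebibliography}{99}

\bibitem{muon}
K.~Jordan et al.
Muon: An optimizer for hidden layers in neural networks. 2024.
\url{https://kellerjordan.github.io/posts/muon}.

\bibitem{sam}
P.~Foret, A.~Kleiner, H.~Mobahi and B.~Neyshabur.
Sharpness-aware minimization for efficiently improving generalization.
arXiv:2010.01412, 2020.

\bibitem{zyz}
Z.~Zhai, W.~Yan and Y.-J.~A.~Zhang.
Sharpness-aware Muon: Matrix-aware optimization with momentum-guided perturbations.
arXiv:2610.37225, 2026.

\bibitem{cm}
A.~Cutkosky and H.~Mehta.
Momentum improves normalized SGD.
ICML, 2020. arXiv:2002.03305.

\bibitem{kovalev}
D.~Kovalev.
Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization.
arXiv:2503.12645, 2025.

\bibitem{shen}
W.~Shen, R.~Huang, M.~Huang, C.~Shen and J.~Zhang.
On the convergence analysis of Muon.
arXiv:2505.23737, 2025.

\bibitem{peng}
H.~Peng, H.~Wang and Y.~Yu.
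Convergence of practical Muon with finite Newton--Schulz iterations and Nesterov momentum.
arXiv:2609.39595, 2026.

\bibitem{gfj}
E.~Ghadimi, H.~R.~Feyzmahdavian and M.~Johansson.
Global convergence of the heavy-ball method for convex optimization.
European Control Conference, 2015.

\bibitem{yll}
T.~Yang, Q.~Lin and Z.~Li.
Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization.
arXiv:1604.03257, 2016.

\bibitem{soma}
Geetika, S.~S.~Chauhan, G.~Gupta, A.~Jain, K.~Kalyanaraman and B.~Chatterjee.
Sharpness-aware orthogonalized momentum algorithms.
arXiv:2610.32465, 2026.

\bibitem{lihong}
J.~Li and M.~Hong.
A note on the convergence of Muon.
arXiv:2502.02900, 2025.

\bibitem{pethick}
T.~Pethick, W.~Xie, K.~Antonakopoulos, Z.~Zhu, A.~Silveti-Falls and V.~Cevher.
Training deep learning models with norm-constrained LMOs.
arXiv:2502.07529, 2025.

\bibitem{mania}
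H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran and M.~I.~Jordan.
Perturbed iterate analysis for asynchronous stochastic optimization.
SIAM Journal on Optimization 27(4), 2017.

\bibitem{cmo}
A.~Cutkosky, H.~Mehta and F.~Orabona.
Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion.
ICML, 2023.

\bibitem{msam}
M.~Becker, F.~Altrock and B.~Risse.
Momentum-SAM: Sharpness aware minimization without computational overhead.
arXiv:2401.12033, 2024.

\bibitem{zhong}
W.~Zhong, E.~Milsom and M.~Murray.
Sharpness-aware minimization and Muon: Robustness under the spectral norm.
arXiv:2607.26001, 2026.

\end{thebibliography}

\appendix

\section{Related Works}\label{app:related}

\paragraph{Muon and normalized momentum.}
Cutkosky and Mehta \cite{cm} proved the $T^{-1/4}$ rate for normalized SGD with momentum. Analyses of Muon and of its extensions to general norms include \cite{lihong,pethick,kovalev,shen}. For $\rho=0$, the bounds of \cite{kovalev,shen} have the form \eqref{eq:main} with an additional initialization term. The decomposition into initialization, drift and noise is also the basis of the recent treatment of Newton--Schulz steps in \cite{peng}. We keep one part of this analysis: the variance computation in Lemma~\ref{lem:noise} is the one in \cite{cm}.

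\paragraph{Auxiliary iterates.}
Studying a shifted sequence is standard for the heavy-ball method \cite{gfj,yll} and in perturbed iterate analysis \cite{mania}. For heavy ball, the shift is built from past steps, and it works because the update is linear in the momentum. The polar update is not linear, and our shift is built from future directions. Comparing updates with reference directions only in aggregate is familiar from online-to-nonconvex conversion \cite{cmo}. We are not aware of an earlier use of the time-reversed shift \eqref{eq:shift} for normalized or orthogonalized momentum.

\paragraph{Sharpness-aware optimization.}
SAM is due to Foret et al.\ \cite{sam}, and Becker et al.\ \cite{msam} proposed building its perturbation from the momentum. Zhong et al.\ \cite{zhong} study SAM with Muon experimentally. Geetika et al.\ \cite{soma} give a guarantee for sharpness-aware Muon that holds for any perturbation direction and allows heavy-tailed noise. The two algorithms treated here, their rates and the stability theorem come from \cite{zyz}. So does the device of measuring the noise at the unperturbed point when $\delta_t$ depends on $\mathcal B_t$.

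\section{Proof}\label{app:proof}

\subsection{A useful lemma}\label{app:lemma}

Let $H_t=(1-\mu)\sum_{s=1}^t\mu^{t-s}g_s$ be the momentum formed from the exact gradients along the same trajectory.

\begin{lemma}\label{lem:noise}
For every $t\ge1$, we can write $M_t-H_t=R_t+N_t$ with
\[
\|R_t\|_*\le(1-\mu^t)L\rho,\qquad
\E\|N_t\|_F\le\sqrt{\frac{(1-\mu)(1-\mu^{2t})}{1+\mu}}\;\sigma_B .
\]
\end{lemma}

\begin{proof}
Put $Z_s=\nabla\ell(W_{s-1};\mathcal B_s)-g_s$ and $N_t=(1-\mu)\sum_{s=1}^t\mu^{t-s}Z_s$. The remainder is
\[
R_t=(1-\mu)\sum_{s=1}^t\mu^{t-s}\bigl(\nabla\ell(W_{s-1}+\delta_s;\mathcal B_s)-\nabla\ell(W_{s-1};\mathcal B_s)\bigr).
\]
Each difference has nuclear norm at most $L\rho$, and the weights sum to $1-\mu^t$. By Assumption~\ref{a:noise}, the $Z_s$ are martingale differences, hence orthogonal in $L^2$. Thus
$(\E\|N_t\|_F)^2\le\E\|N_t\|_F^2\le(1-\mu)^2\sigma_B^2\sum_{j=0}^{t-1}\mu^{2j}$, which is the second bound.
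\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix a realization of the first $T$ iterations, and let $P_t=\mathrm{Polar}(g_t)$. Run the momentum recursion backward on $P_t-O_t$:
\[
Q_{T+1}=0,\qquad Q_t=\mu Q_{t+1}+(1-\mu)(P_t-O_t)\quad(t=T,\dots,1).
\]
By convexity, $\|Q_t\|_\op\le2$. Define the shifted iterates
\begin{equation}\label{eq:shift}
Y_t=W_t+\frac{\eta\mu}{1-\mu}\,(Q_{t+1}-Q_1)\qquad(0\le t\le T).
\end{equation}
The recursion says that $\frac{\mu}{1-\mu}(Q_t-Q_{t+1})=P_t-O_t-Q_t$. Therefore
\[
Y_0=W_0,\qquad Y_{t-1}-Y_t=\eta\,(P_t-Q_t).
\]

Both $Y_{t-1}$ and $Y_t$ lie within $\eta+\frac{4\eta\mu}{1-\mu}\le\frac{4\eta}{1-\mu}$ of $W_{t-1}$ in operator norm. So $\|\nabla f-g_t\|_*\le\frac{4L\eta}{1-\mu}$ on the segment between them. Since $\|P_t-Q_t\|_\op\le3$ and $\ip{g_t}{P_t}=\|g_t\|_*$, the mean value theorem gives
\begin{equation}\label{eq:descent}
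\frac{f(Y_{t-1})-f(Y_t)}{\eta}\ge\|g_t\|_*-\ip{g_t}{Q_t}-\frac{12L\eta}{1-\mu}.
\end{equation}

Next, $Q_s=(1-\mu)\sum_{t=s}^T\mu^{t-s}(P_t-O_t)$, and $\ip{M_t}{P_t-O_t}\le0$ by \eqref{eq:polar}. Exchanging the sums over $s$ and $t$ yields
\begin{equation}\label{eq:swap}
\sum_{s=1}^T\ip{g_s}{Q_s}
=\sum_{t=1}^T\ip{H_t}{P_t-O_t}
\le\sum_{t=1}^T\ip{H_t-M_t}{P_t-O_t}
\le2\sum_{t=1}^T\|M_t-H_t\|_* .
\end{equation}

Sum \eqref{eq:descent} over $t$, and use \eqref{eq:swap} and $f(Y_0)-f(Y_T)\le\Delta$:
\[
\frac1T\sum_{t=1}^T\|g_t\|_*\le\frac{\Delta}{\eta T}+\frac{12L\eta}{1-\mu}+\frac2T\sum_{t=1}^T\|M_t-H_t\|_* .
\]
This holds for each realization and no longer involves $Q_t$ or $Y_t$, so their dependence on the future is harmless. Lemma~\ref{lem:noise} and $\|N_t\|_*\le\sqrt r\,\|N_t\|_F$ give
$\E\|M_t-H_t\|_*\le L\rho+\sqrt{r(1-\mu)/(1+\mu)}\,\sigma_B$. Taking expectations proves \eqref{eq:main}.

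The bound at the perturbed points follows from $\|\nabla f(W_{t-1}+\delta_t)-g_t\|_*\le L\rho$. Substituting the stated parameters gives the rate. \qed

\subsection{Proof of Theorem~\ref{thm:stab}}

For any $V$ and any $c>0$, Cauchy--Schwarz gives $\ip{cV}{\nn(g_t)-\nn(V)}\le0$. Hence
\begin{equation}\label{eq:gap}
\mathcal E_t(V)\le\rho\,\ip{g_t-cV}{\nn(g_t)-\nn(V)}\le2\rho\,\|cV-g_t\|_F .
\end{equation}

\paragraph{Proof of (i).}
Take $c=1$ in \eqref{eq:gap}, and apply Assumption~\ref{a:noise} and Jensen's inequality.

\paragraph{Proof of (ii).}
This statement concerns the momentum at a single iteration, so here we do estimate the drift, as in \cite{zyz}. Put $k=t-1$. Since $\|g_{t-j}-g_t\|_F\le jL\eta$,
\[
\|H_k-(1-\mu^k)g_t\|_F
\le L\eta(1-\mu)\sum_{j=1}^kj\mu^{j-1}
=L\eta\Bigl(\sum_{j=0}^{k-1}\mu^j-k\mu^k\Bigr)
\le(1-\mu^k)\frac{L\eta}{1-\mu}.
\]
Add the two bounds of Lemma~\ref{lem:noise} and divide by $1-\mu^k$ to get
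\[
\E\Bigl\|\frac{M_k}{1-\mu^k}-g_t\Bigr\|_F\le L\Bigl(\rho+\frac{\eta}{1-\mu}\Bigr)+\sqrt{\gamma_k}\,\sigma_B,
\qquad
\gamma_k=\frac{1-\mu}{1+\mu}\,\frac{1+\mu^k}{1-\mu^k}.
\]
Now \eqref{eq:gap} with $c=1/(1-\mu^k)$ proves (ii).

\paragraph{Average stability.}
The rate for \textsc{MuSAM} is immediate from (i). For \textsc{MoMuSAM}, we have
\[
\gamma_k\le\frac{1-\mu}{1-\mu^k}=1-\mu+\frac{\mu^k}{1+\mu+\dots+\mu^{k-1}}\le1-\mu+\frac1k ,
\]
so $\frac1T\sum_{k=1}^{T-1}\sqrt{\gamma_k}\le\sqrt{1-\mu}+2/\sqrt T$. Also $\mathcal E_1(M_0)=\rho\|\nabla f(W_0)\|_F$. With $\eta=\rho=T^{-3/4}$ and $1-\mu=T^{-1/2}$, it follows that
\[
\frac1T\sum_{t=1}^T\E\,\mathcal E_t(M_{t-1})
\le\frac{4L+6\sigma_B}{T}+\frac{\|\nabla f(W_0)\|_F}{T^{7/4}}
=\mathcal O\Bigl(\frac{L+\sigma_B}{T}\Bigr).
\]
This completes the proof. \qed

\end{document}
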